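# Weight Displacement Limits Information Flow in Deep Networks with Bounded Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the mutual information $I(X;T_L)$ between the input and the $L$th layer of a trained deep neural network (DNN) by the distance its weights have moved from a Gaussian initialization. The layers are fully connected of width $d$, with a bounded Lipschitz activation, biases of size at most $d$, and Gaussian noise of any fixed positive variance in each neuron. With probability $1-Le^{-d}$ over the initialization, **all** weights at mean squared Frobenius distance $k$ per layer and **all** input distributions satisfy $I(X;T_L)\le C(de^{-cL}+k\log d+\log^3 d)$, even at chaotic initial gains. For tanh, the order $k\log d$ is attained when $k$ exceeds a constant and $kL^2\le d^{1-\epsilon}$. When $k$ is polylogarithmic and $L\ge C\log d$, the mean representations form quasi-polynomially many clusters, and quasi-polynomially many data samples suffice to estimate $I(X;T_L)$. For gain below one, smooth activations, operator norms at most $d$ and $L\ge C\log d$, only the singular values of the update above a fixed threshold matter, and the resulting bound also covers the randomly offset binned entropy of deterministic DNNs.

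## 1. Introduction

The Information Bottleneck account of deep learning holds that deep layers come to retain little information about their input (Shwartz-Ziv & Tishby, 2017; see Saxe et al., 2018, for objections). Goldfeld et al. (2019) made this claim testable by adding Gaussian noise to every neuron. Their experiments traced compression of $I(X;T_\ell)$ to clustering of the representations, with tighter clusters in deeper layers. They also found that the binned entropy of a deterministic DNN follows the same clustering. Their estimator, however, has a risk bound exponential in the width, which is unavoidable for general smoothed entropies (Goldfeld et al., 2020). Dimension reduction helps if the representation is assumed to be nearly low dimensional (Greenewald et al., 2023), and experiments on large models give a mixed picture (Adilova et al., 2026). This leaves a basic question. How much information can a deep layer of a wide, trained network hold?

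Existing theory treats two extremes. For arbitrary weights, each noisy layer obeys a strong data processing inequality, but its coefficient tends to one exponentially fast in the width (He & Goldfeld, 2024). For random weights, there are mean-field descriptions of pairs of inputs (Poole et al., 2016; Schoenholz et al., 2017), formulas for information per neuron (Gabrié et al., 2018), and recovery bounds (Matzberger & Prochno, 2026). These rely on distributional assumptions that training does not preserve. Closest in aim are Achille & Soatto (2018), who bound information in the activations by information in the weights under a multiplicative weight-noise model. Patel & Shwartz-Ziv (2024) relate compression to the rank of minimum-norm solutions. We know of no earlier bound that is polylogarithmic in the width and holds throughout a Frobenius ball around a standard initialization.

In Section 3 we prove such a bound. Past logarithmic depth, each unit of squared displacement per layer buys at most $O(\log d)$ nats, apart from an additive $O(\log^3d)$. The initial matrices have squared norm of order $d$, yet they transmit almost nothing. The bound holds for all weights at once, so it applies to deterministic gradient descent on any loss and any data. We deduce clustering and a guarantee for estimation. Section 4 shows that the rate of $\log d$ nats per unit cannot be improved.

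Section 5 turns to deterministic DNNs with gain below one. There, an update of small operator norm buys only polylogarithmically many nats, although its squared Frobenius norm can be of order $d$. Information is limited by the number of large singular values of the update.

Uniformity is the main difficulty. Training makes each layer depend on all the others. A set of weights with tiny Gaussian measure can come close to every typical point, so bounds for random weights do not transfer by a change of measure. The ball also contains $e^{\Omega(d^2)}$ separated points, too many for a direct union bound. We therefore never condition on the whole update. A small random sketch of it is enough to show that the update acts, up to a controlled error, as one of a short list of biases. We then prove that a Gaussian network forgets its input under every choice of biases, even when such errors are present. All proofs are in the appendices.

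## 2. Preliminary Definitions

**Noisy DNNs:** We use the model of Goldfeld et al. (2019). For $d\ge2$, let $T_0=X\in\mathbb R^d$ and
$$T_\ell=\sigma(W_\ell T_{\ell-1}+b_\ell)+Z_\ell,\qquad \ell=1,\dots,L,$$
where the $Z_\ell\sim\mathcal N(0,\beta^2\mathrm I_d)$ are independent of each other and of $X$. The activation $\sigma:\mathbb R\to[-1,1]$ is 1-Lipschitz and acts entrywise. Throughout, the biases have entries in $[-d,d]$ and are otherwise arbitrary. Since $P_X$ is unrestricted, $X$ may be the output of other trained layers. The case $\beta=0$ is the deterministic DNN.

**Displacement:** The initial matrices $W^0_\ell\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,g^2/d)$ entries, where $g>0$ is the *gain*. For any weights, set
$$k_\ell=\min_{0\le a\le1}\|W_\ell-aW_\ell^0\|_F^2,\qquad k=\frac1L\sum_{\ell=1}^Lk_\ell .$$
The factor $a$ discounts shrinkage caused by weight decay.

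**Information Density:** For fixed weights and $\beta>0$, let $\imath=\log\big(p_{T_L|X}(T_L|X)/p_{T_L}(T_L)\big)$, so that $I(X;T_L)=\mathbb E\,\imath$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. Unless stated otherwise, $C$ depends only on $\beta$ and $g$ and may change between occurrences.

## 3. Information Flow in Noisy DNNs

### 3.1. A Bound for All Weights

A *window* is a set $J$ of consecutive layers.

**Theorem 1.** *Fix $\beta,g>0$. There are $C,c>0$ such that the following holds with probability at least $1-Le^{-d}$ over $W^0$. For all weights, all biases and all $P_X$,*
$$\mathbb E(\imath-\mathcal I)_+\le\frac1d,\qquad\text{where}\quad \mathcal I=C\min_{J}\Big(de^{-c|J|}+\sum_{\ell\in J}k_\ell+|J|^2\log d\Big).\tag{1}$$
*In particular, with a larger $C$,*
$$I(X;T_L)\le\mathcal I+\frac1d\le C\big(de^{-cL}+k\log d+\log^3d\big).\tag{2}$$

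Theorem 1 is proven in Appendix A, with $c=\beta^2/\big(16\beta^2+16g^2(3+4\beta)^2\big)$. The weights, the biases and $P_X$ may all be chosen after seeing $W^0$. The gain is unrestricted, so the noiseless layers may expand distances by a large factor. By (1), a single window of logarithmic length that moves little is a bottleneck for the entire network.

### 3.2. Training, Clustering and Estimation

The following statements hold on the event of Theorem 1 and are proven in Appendix B.

**Corollary 1 (Training).** *Start training at $W^0$. Whenever the biases lie in $[-d,d]$, (2) holds with $k$ replaced by:*

1. *$t\mathcal L_0/L$, at time $t$ of gradient flow on a nonnegative $C^1$ loss with initial value $\mathcal L_0$;*
2. *$h^2/(\lambda^2L)$, at every step of any iteration $W\leftarrow(1-\alpha_t\lambda)W-\alpha_tH_t$ with $\lambda>0$, $0\le\alpha_t\lambda\le1$ and $\|H_t\|_F\le h$, the norm being taken over all layers.*

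The second case includes clipped stochastic gradient descent with weight decay.

**Corollary 2 (Clustering).** *For $0<\epsilon\le1$, the mean representations $\{\mathbb E[T_L|X=x]:x\in\mathbb R^d\}$ are covered by $\exp\big(C(\mathcal I+1)/\epsilon^2\big)$ balls of radius $\epsilon\sqrt d$.*

For comparison, the cube $[-1,1]^d$ needs $e^{\Omega(d)}$ such balls when $\epsilon$ is small.

**Corollary 3 (Estimation).** *Fix the weights and draw $n$ i.i.d. samples from $P_X$. Let $\hat I_n$ be the mutual information between the input and $T_L$ under their empirical distribution. Then*
$$\sup_{P_X}\mathbb E\big|\hat I_n-I(X;T_L)\big|\le\frac{e^{\mathcal I}}{n}+\frac{2d}{\beta^2\sqrt n}+\frac1d .$$

For $L\ge C\log d$ and large $d$, any fixed accuracy thus needs only $d^{O(k+\log^2d)}$ data samples. The guarantee of Goldfeld et al. (2019), which covers all weights, needs $e^{O(d)}$. Corollary 3 counts data only and does not bound the cost of evaluating $\hat I_n$.

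## 4. An Example Attaining the Bound

Divide the neurons into groups, place each group on a circle, and add a cosine interaction within it. This is the ring attractor of Ben-Yishai et al. (1995). Each group costs a constant in squared Frobenius norm and stores an angle to polynomial precision.

**Theorem 2.** *Let $\sigma=\tanh$ and fix $\beta,g>0$ and $\epsilon\in(0,1)$. There are $C',c'>0$ such that, if $d,k\ge C'$ and $kL^2\le d^{1-\epsilon}$, some matrix $\Delta$ and some $P_X$ have the following properties. First, $\|\Delta\|_F^2\le k$ and $\operatorname{rank}\Delta\le k$. Second, with probability at least $1-1/d$, the network with $W_\ell=W^0_\ell+\Delta$ and zero biases has $I(X;T_L)\ge c'k\log d$.*

The proof is in Appendix C. Suppose in addition that $k\ge\log^2d$ and $L\ge C\log d$. Then, with high probability, the largest information flow available at displacement at most $k$ is $\Theta(k\log d)$.

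## 5. Deterministic DNNs and Spectral Outliers

For $g<1$ we need neither noise nor a Frobenius bound. Let $\mathsf{Bin}$ quantize each neuron into bins of a common width in $[1/d,1]$, with a uniformly random offset.

**Theorem 3.** *Let $g<1$ and let $\sigma$ have a 1-Lipschitz derivative. There are $\epsilon_0,C>0$, depending only on $g$, such that for $d\ge C$ and $L\ge C\log d$ the following holds with probability at least $1-e^{-d}$.*

*Take any integer $r\ge0$, any biases, and any weights with $\|W_\ell\|\le d$. Suppose each $W_\ell-a_\ell W_\ell^0$, for some $a_\ell\in[0,1]$, has at most $r$ singular values above $\epsilon_0$. Put $\mathcal J=C(r+\log d)\log^2d$. Then:*

1. *for $\beta=0$, the range of $T_L$ is covered by $e^{\mathcal J}$ sets of diameter at most $d^{-3}$;*
2. *for $\beta=0$ and every $P_X$, the average of $H(\mathsf{Bin}(T_L))$ over the offset is at most $\mathcal J+1$;*
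3. *for $d^{-3}\le\beta\le1$ and every $P_X$, we have $I(X;T_L)\le\mathcal J+1$.*

Theorem 3 is proven in Appendix D. A single spectral count thus bounds the clusters, the binned entropy and the noisy mutual information. By Theorem 2, the dependence on $r$ in part 3 is optimal up to a factor $\log d$. Note that $\|W^0_\ell\|\approx2g$, so the individual layers need not be contractions.

## 6. Conclusions and Future Work

In a wide noisy DNN with bounded activations and at least logarithmic depth, every training method that moves the weights little produces a compressed and clustered representation. This holds whether or not the network generalizes, since layers preceding $X$ are free to memorize the labels.

The results bound the level of information throughout training. They do not show that it decreases over epochs. They are also asymptotic: the constants deteriorate as $\beta\to0$ in Theorem 1 and as $g\to1$ in Theorem 3, and we do not claim that the additive $\log^3d$ is optimal. The main open question is whether, in the presence of noise, the spectral count of Theorem 3 also governs gains $g\ge1$.

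## A. Proof of Theorem 1

### A.1. Preliminary Definitions

The laws of $T_L$ and of $T_L$ given $X$ are Gaussian mixtures with centers in the cube. Joint convexity of $(p,q)\mapsto\int p^2/q$ gives $\mathbb Ee^{\imath}\le e^{4d/\beta^2}$, and hence
$$\mathbb P(\imath>4d/\beta^2+u)\le e^{-u}.\tag{3}$$
So (1) is immediate when $\mathcal I\ge4d/\beta^2+d$. After enlarging $C$, we may assume that $d$ is large, that the window has length $B$ with $4\le B\le\sqrt d$, and that $k_\ell\le d$ on it.

The function $x\mapsto x(\log x-\mathcal I)_+$ is convex, so $\mathbb E(\imath-\mathcal I)_+$ is an $f$-information and obeys data processing. We may therefore take the window to be the whole network, with layers $1,\dots,B$. Put $j=\lfloor B/2\rfloor$.

Let $\mathbb B$ be the centered ball of radius $R=(1+2\beta)\sqrt d$. Gaussian concentration gives $\mathbb P(T_\ell\notin\mathbb B)\le e^{-d/2}$ and $\mathbb P(\|W^0_\ell\|>5g)\le e^{-4d}$. Set
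$$s_*=g(3+4\beta),\quad\Lambda=s_*^2+\beta^2,\quad\rho=e^{-\beta^2/(2\Lambda)},\quad\theta=\rho^{1/2},\quad\eta=\rho^{1/4}.$$
Write $\gamma=\mathcal N(0,\mathrm I_d)$ and $\mathcal N_x=\mathcal N(x,\beta^2\mathrm I_d)$. For $\xi=(v,s)\in\mathbb R^d\times[0,s_*]$, let $\nu_\xi$ be the law of $(G,\sigma(v+sG)+Z)$, where $G\sim\gamma$ and $Z\sim\mathcal N_0$ are independent. Let $\pi_\xi$ be its second marginal.

We abbreviate $D(U|F\,\|\,\pi)=\mathbb E\,D(P_{U|F}\|\pi)$, where $\pi$ may depend on $F$. Vectors are *rounded* to $d^{-1}\mathbb Z^d$, which moves them by at most 1. We use four standard facts.

- **(F1)** A $\sqrt\Lambda$-Lipschitz image $\pi$ of a standard Gaussian, such as $\pi_\xi$, satisfies $\operatorname{Ent}_\pi(f^2)\le2\Lambda\mathbb E_\pi|\nabla f|^2$ (Gross, 1975). The means of $\pi$ and of any law $\mu$ are at squared distance at most $2\Lambda D(\mu\|\pi)$.
- **(F2)** $D(\mu\|\mathcal N_y)\le2D(\mu\|\mathcal N_x)+|x-y|^2/\beta^2$. This follows by expanding $\log(d\mathcal N_x/d\mathcal N_y)$ and applying the mean bound to $\mathcal N_x$.
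- **(F3)** Let $P^0$ be the law of $W_1^0$. Any law $\mu$ has a coupling with $P^0$ whose mean squared Frobenius distance is at most $(2g^2/d)D(\mu\|P^0)$ (Talagrand, 1996).
- **(F4)** $D(V|U,F\,\|\,\pi)=I(U;V|F)+D(V|F\,\|\,\pi)$ when $\pi$ depends only on $F$.

A *template* is a sequence $(a_\ell,\bar b_\ell)_{\ell\le B}$ with $a_\ell\in d^{-1}\mathbb Z\cap[0,1]$ and $\bar b_\ell\in d^{-1}\mathbb Z^d\cap[-d^3,d^3]^d$. There are at most $e^{CBd\log d}$ templates.

Given a template and matrices $M_1,\dots,M_B$, the *reference chain* draws $T_\ell$ from $\mathcal N_{\sigma(U_\ell)}$. Here $U_1=0$ and $U_\ell=a_\ell M_\ell T_{\ell-1}+\bar b_\ell$ for $\ell\ge2$. For an arbitrary law of $(T_1,\dots,T_n)$, define the *defects* and their weighted sums by
$$e_\ell=D\big(T_\ell|T_{<\ell}\,\big\|\,\mathcal N_{\sigma(U_\ell)}\big),\qquad E_i=\sum_{\ell\le i}\theta^{i-\ell}e_\ell .$$

### A.2. Noise and Pinning

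The first lemma combines Gross's semigroup argument with the entropic form of hypercontractivity (Carlen & Cordero-Erausquin, 2009).

**Lemma 1.** *Every law $Q$ of a pair $(G,T)$ satisfies $D(Q_G\|\gamma)+D(Q_T\|\pi_\xi)\le(1+\rho)D(Q\|\nu_\xi)$.*

*Proof.* For $0\le t\le\beta^2$, let $\pi^t$ be the law of $\sigma(v+sG)+\sqrt t\,G'$, with $G,G'\sim\gamma$ independent. Take $f=e^\psi$ with $\psi$ smooth and compactly supported, and set $f_t(x)=\mathbb Ef(x+\sqrt{\beta^2-t}\,G')$. With $q=1+\rho^{-1}e^{-t/\Lambda}$, the heat equation gives
$$\frac{d}{dt}\log\|f_t\|_{L^q(\pi^t)}=\frac{q-1}{\mathbb Ef_t^q}\Big(\frac12\mathbb E\big[f_t^{q-2}|\nabla f_t|^2\big]-\frac{\operatorname{Ent}(f_t^q)}{\Lambda q^2}\Big).$$
This is nonnegative by (F1). Hence $\|\mathbb E_{\nu_\xi}[f(T)|G]\|_{1+1/\rho}\le\|f\|_{1+\rho}$. By Hölder's inequality, for bounded $\phi$,
$$\mathbb E_{\nu_\xi}e^{\phi(G)+\psi(T)}\le\|e^\phi\|_{1+\rho}\|e^\psi\|_{1+\rho}.$$
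Insert $\phi+\psi$ into the Donsker–Varadhan formula for $D(Q\|\nu_\xi)$ and maximize over $\phi$ and $\psi$. ∎

The second is a stopped version of localization by Gaussian observations (Eldan, 2020; El Alaoui & Montanari, 2022).

**Lemma 2.** *Let $T$ be bounded, let $\xi$ be a function of $F$, and let $D=D(T|F\,\|\,\pi_\xi)<\infty$. For every $p>0$ one can generate $\Theta$ from $(T,F)$ and fresh randomness so that $I(T;\Theta|F)\le p$ and, almost surely,*
$$\|\operatorname{Cov}(T|F,\Theta)\|\le\kappa:=4\Lambda(1+D/p).$$

*Proof.* While the current conditional covariance has a top eigenpair $(\lambda,u)$ with $\lambda>\kappa$, observe $\langle u,T\rangle$ in independent $\mathcal N(0,\lambda)$ noise. Each observation reveals at most $1/2$ nat. By comparison with the linear estimator, it moves the conditional mean by at least $\kappa/2$ in mean square.

Truncate the procedure after a fixed number of steps, and let $N$ be the expected number of observations. Orthogonality of martingale increments, (F1) and (F4) give $\kappa N/2\le2\Lambda(D+N/2)$. Thus $N\le8\Lambda D/\kappa\le2p$. This bound does not depend on the truncation, so the procedure stops almost surely. Let $\Theta$ be its transcript. ∎

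### A.3. Matrices Close to Gaussian in Divergence

**Lemma 3.** *Fix a template and $n\le B$. Let $M=(M_1,\dots,M_B)$, a side variable $\Gamma$, and $(T_1,\dots,T_n)\in\mathbb B^n$ have any joint law with $\|M_\ell\|\le5g$. Let $e_\ell$ and $E_i$ be computed conditionally on $(M,\Gamma)$ and then averaged. Set*
$$w=B\log d+d^{-1}D\big(M|\Gamma\,\|\,(P^0)^{\otimes B}\big),$$
*and assume that these quantities are finite.*

1. *For every $p>0$ there are a variable $S$ and a function $m$ of $(M,\Gamma,S)$ such that*
$$I(T_n;S|M,\Gamma)\le Cw+p,\qquad\mathbb E\big[(T_n-m)(T_n-m)^\top\big|\Gamma\big]\preceq C\Big(1+\frac{E_n+w}p\Big)\mathrm I_d .$$
2. *If $n=B$, then $I(T_j;T_B|M,\Gamma)\le C\big(d\theta^{B/2}+E_j+\sum_{\ell>j}e_\ell+w\big)$.*

*Proof.* Let $F_\ell=(M_{>\ell},\Gamma)$ and $w_\ell=\log d+d^{-1}D(M_\ell|F_\ell\,\|\,P^0)$. By the chain rule, $\sum_\ell w_\ell=w$. We construct labels $\xi_\ell$, each with at most $e^{Cd\log d}$ values, and track
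$$D_\ell=D(T_\ell|F_\ell,\xi_\ell\,\|\,\pi_{\xi_\ell}).$$
Take $\xi_1=(0,0)$, so that $D_1\le e_1$. For $\ell\ge2$, write $T=T_{\ell-1}$ and proceed as follows.

**Pinning:** Apply Lemma 2 to $T$ given $(F_{\ell-1},\xi_{\ell-1})$ with $p=Kw_\ell$, where the constant $K$ is chosen below. This gives $\Theta_\ell$ and $\kappa=4\Lambda(1+D_{\ell-1}/(Kw_\ell))$. Put $\mathcal H=(F_{\ell-1},\xi_{\ell-1},\Theta_\ell)$.

Let $m_\ell$ be the rounding of $\mathbb E[T|\mathcal H]$, and let $v_\ell$ be the rounding of $a_\ell M_\ell m_\ell+\bar b_\ell$. Then $\Xi=(\xi_{\ell-1},m_\ell,v_\ell)$ is a function of $\mathcal H$ with at most $e^{Cd\log d}$ values.

**Coupling:** By (F4), $D(M_\ell|F_\ell,\Xi\,\|\,P^0)\le Cdw_\ell$. Using (F3), generate $M'$ from $(M_\ell,F_\ell,\Xi)$ and fresh randomness so that $M'\sim P^0$ is independent of $(F_\ell,\Xi)$ and $\mathbb E\|M_\ell-M'\|_F^2\le Cw_\ell$. Given $\mathcal H$, the variables $M'$ and $T$ are independent.

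Let $u$ be the unit vector along $T-m_\ell$, or a fixed unit vector if $T=m_\ell$. Define
$$G=\frac{\sqrt d}{g}M'u,\qquad s_\ell=\frac{a_\ell g}{\sqrt d}\big\lfloor|T-m_\ell|\big\rfloor\le s_*,\qquad\xi_\ell=(v_\ell,s_\ell).$$
Then $H(s_\ell)\le C\log d$ and
$$|U_\ell-v_\ell-s_\ell G|\le1+5g+|(M_\ell-M')(T-m_\ell)|.$$
Given $(\mathcal H,M')$, the second moment matrix of $T-m_\ell$ is at most $(\kappa+1)\mathrm I_d$. So the last display has mean square at most $C(\kappa+1)w_\ell$.

Let $\mathcal P_\ell$ consist of $M,\Gamma,T_{<\ell}$ and all auxiliary variables generated so far. These auxiliary variables are independent of $T_{\ge\ell}$ given $(M,\Gamma,T_{<\ell})$. Therefore (F2) gives
$$x_\ell:=D\big(T_\ell|\mathcal P_\ell\,\|\,\mathcal N_{\sigma(v_\ell+s_\ell G)}\big)\le2e_\ell+C_0(w_\ell+D_{\ell-1}/K),\tag{4}$$
where $C_0$ does not depend on $K$.

**Near-Gaussianity:** The label $\xi_\ell$ and the vector $u$ are functions of $(T,\Xi)$. Convexity, data processing and the chain rule give
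$$\begin{aligned}D(G|F_\ell,\xi_\ell\,\|\,\gamma)&\le D(M'|T,F_\ell,\Xi\,\|\,P^0)\\&\le D(M',T|F_\ell,\Xi\,\|\,P^0\otimes\pi_{\xi_{\ell-1}})\\&=D(T|M',F_\ell,\Xi\,\|\,\pi_{\xi_{\ell-1}})\\&\le D(T|\mathcal H\,\|\,\pi_{\xi_{\ell-1}})\le D_{\ell-1}+Kw_\ell .\end{aligned}\tag{5}$$

**Forward recursion:** Lemma 1, applied given $(F_\ell,\xi_\ell)$, yields $D_\ell\le\rho(D_{\ell-1}+Kw_\ell)+2x_\ell$. Fix $K$ so that $\rho+2C_0/K\le\theta$. Then $D_\ell\le\theta D_{\ell-1}+C(e_\ell+w_\ell)$, and so
$$D_\ell\le C(E_\ell+w).\tag{6}$$
Let $S_\ell=(\Theta_i,s_i)_{2\le i\le\ell}$. The label $\xi_\ell$ is a function of $(M,\Gamma,S_\ell)$. Since $\Theta_i$ is generated from $(T_{i-1},F_{i-1},\xi_{i-1})$,
$$I(T_{\le n};\Theta_i|M,\Gamma,S_{i-1})\le I(T_{i-1};\Theta_i|F_{i-1},\xi_{i-1})\le Kw_i .$$
Adding the entropies of the $s_i$ gives
$$I(T_{\le n};S_\ell|M,\Gamma)\le Cw.\tag{7}$$
For part 1, apply Lemma 2 to $T_n$ given $(F_n,\xi_n)$, obtaining $\Theta$. Take $S=(S_n,\Theta)$ and $m=\mathbb E[T_n|F_n,\xi_n,\Theta]$, and use (6) and (7).

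**Backward recursion:** For part 2, put
$$Y=T_B,\qquad e_*=\sum_{\ell>j}e_\ell,\qquad A_\ell=I(T_\ell;Y|F_\ell,\xi_\ell)\quad(j\le\ell<B).$$
Comparing $Y$ with $\mathcal N_0$ in (F4) and (F2) gives $A_\ell\le2e_B+d/\beta^2$.

The reference chain after layer $\ell$ depends only on $(T_\ell,F_\ell)$. Comparing with it in (F4), and using the chain rule for divergence, gives
$$I(\mathcal P_\ell;Y|T_\ell,F_\ell,\xi_\ell)\le e_*,\qquad I(\mathcal P_\ell;Y|G,F_\ell,\xi_\ell)\le x_\ell+e_* .\tag{8}$$
Now let $j<\ell<B$ and apply Lemma 1 given $(F_\ell,\xi_\ell,Y)$. By (F4), (5) and (8),
$$I(G;Y|F_\ell,\xi_\ell)+A_\ell\le(1+\rho)\big(A_\ell+e_*+D_{\ell-1}+Kw_\ell+x_\ell\big).$$
Revealing $(\Theta_\ell,s_\ell)$ costs at most $Cw_\ell$ nats, and $(F_\ell,\xi_\ell)$ is a function of $(\mathcal H,s_\ell)$. Hence
$$A_{\ell-1}\le Cw_\ell+I(T;Y|\mathcal H,s_\ell)\le Cw_\ell+I(\mathcal P_\ell;Y|F_\ell,\xi_\ell).$$
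Combining the last two displays with (4), (6) and (8) gives
$$A_{\ell-1}\le\rho A_\ell+C(E_j+e_*+w).$$
Iterating, $A_j\le C(d\theta^{B/2}+E_j+e_*+w)$. Finally, by (7) and (8),
$$I(T_j;Y|M,\Gamma)\le Cw+I(\mathcal P_j,T_j;Y|F_j,\xi_j)\le Cw+A_j+e_* .\qquad∎$$

### A.4. A Uniform Property of the Initialization

From here on, defects are computed with $M=W^0$.

**Proposition 1.** *There is $C_1$ such that, outside an event of probability $2e^{-2d}$, every $W^0$ with $\max_{\ell\le B}\|W^0_\ell\|\le5g$ has the following properties, for all templates, all $n\le B$ and all laws $\mu$ on $\mathbb B^n$.*

*(a) For every $d\times d$ matrix $\Delta$ and every integer $r\in[B\log d,d^2]$, some $z\in\mathbb B$ satisfies*
$$\mu\Big(|\Delta(T_n-z)|^2\le C_1\|\Delta\|_F^2(1+E_n/r)\Big)\ge e^{-C_1r}.$$

*(b) If $n=B$, then $I_\mu(T_j;T_B)\le C_1\big(d\theta^{B/2}+E_j+\sum_{\ell>j}e_\ell+B\log d\big)$.*

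*Proof.* (a) It suffices to prove the inequality with $z$ replaced by an independent copy of $T_n$. A violation has $\Delta\ne0$ and $E_n\le d^4$, since $4R^2\le d^2$.

Suppose violations exist with probability above $e^{-2d}$. Then some fixed choice of the template, $n$, $r$ and $E=\lceil E_n\rceil$ admits violations on an event of probability at least $e^{-CBd\log d}$. Let $M$ have the law of $W^0$ conditioned on this event. Select a violating pair $(\mu,\Delta)$ as a function of $M$. The condition is Borel, so the Jankov–von Neumann theorem gives a universally measurable selection. Draw the path from $\mu$.

Independently of the path given $M$, draw an $r\times d$ *sketch* $\Gamma$ with i.i.d. rows
$$\Delta^\top G_1/\|\Delta\|_F+G_2/\sqrt d,\qquad G_1,G_2\sim\gamma\ \text{independent}.$$
Then $\mathbb E\|\Gamma\|_F^2=2r$. By convexity, the law of a row given $M$ has divergence at most $d/2$ from $\mathcal N(0,\mathrm I_d/d)$. So $I(M;\Gamma)\le rd/2$, and Lemma 3 applies with $w\le Cr$.

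Use its first part with $p=r$. Let $T'$ be a conditionally independent copy of $T_n$ given $(M,\Gamma,S)$. For a constant $C_2$ and $\kappa=C_2(1+E/r)$,
$$I(T_n;T'|M,\Gamma)\le C_2r,\qquad\mathbb E|\Gamma(T_n-T')|^2\le2\,\mathbb E|\Gamma(T_n-m)|^2\le4\kappa r .$$
Thus $\mathcal E=\{|\Gamma(T_n-T')|^2\le8\kappa r\}$ has probability at least $1/2$.

Let $\tilde{\mathbb P}$ be the law with the same conditional marginals under which $T_n,T',\Gamma$ are independent given $M$. The actual law has divergence $I(T_n;T'|M,\Gamma)$ from $\tilde{\mathbb P}$. Data processing gives $\tilde{\mathbb P}(\mathcal E)\ge\frac14e^{-2C_2r}$.

Under $\tilde{\mathbb P}$, given $(M,T_n,T')$, the entries of $\Gamma(T_n-T')$ are i.i.d. centered Gaussians with variance at least $|\Delta(T_n-T')|^2/\|\Delta\|_F^2$. If this ratio exceeds $8\lambda\kappa$, the conditional probability of $\mathcal E$ is at most
$$\mathbb P(\chi_r^2\le r/\lambda)\le(e/\lambda)^{r/2}\le\tfrac18e^{-2C_2r},$$
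for a large constant $\lambda$. Consequently,
$$\tilde{\mathbb P}\big(|\Delta(T_n-T')|^2\le8\lambda\kappa\|\Delta\|_F^2\big)\ge\tfrac18e^{-2C_2r}.$$
Neither $C_2$ nor $\lambda$ depends on $C_1$. For large $C_1$, this contradicts the choice of $(\mu,\Delta)$.

(b) Condition and select in the same way, with $\Gamma$ constant, so that $w\le CB\log d$. Since $I_\mu(T_j;T_B)\le2e_B+d/\beta^2$, violations have uniformly bounded defects once $C_1\ge3$. Averaging the violated inequality contradicts the second part of Lemma 3 for large $C_1$. ∎

There are at most $L\sqrt d$ relevant windows. So, with probability at least $1-Le^{-d}$, the norm bounds and Proposition 1 hold for all of them. Fix such a $W^0$.

### A.5. Replacing the Update by Biases

Fix the weights, the biases and $P_X$, and let $\mathbb P$ be the law of the actual network. Write $W_\ell=a_\ell W^0_\ell+\Delta_\ell$, with $a_\ell\in d^{-1}\mathbb Z\cap[0,1]$ and $\|\Delta_\ell\|_F^2\le q_\ell:=2k_\ell+2$. Put $q_{B+1}=0$, $C_3=(1-\eta)^{-2}$ and $K'=1+2C_1C_3/(\eta\beta^2)$. Define
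$$r_\ell=\lceil K'(q_{\ell+1}+B\log d)\rceil,\qquad\tau_\ell=C_1r_\ell+5\log d,\qquad h_1=2\tau_1+4d/\beta^2,$$
and, for $\ell\ge2$,
$$h_\ell=\eta h_{\ell-1}+2\tau_\ell+\frac{2C_1q_\ell+2}{\beta^2},\qquad\epsilon_\ell=C_1q_\ell\Big(1+\frac{C_3h_{\ell-1}}{r_{\ell-1}}\Big).$$
For large $d$, we have $r_\ell\in[B\log d,d^2]$. The choice of $K'$ ensures that
$$2\tau_\ell+(2\epsilon_\ell+2)/\beta^2\le h_\ell\qquad(\ell\ge2).\tag{9}$$

A *branch* of length $n<B$ is a sequence of cells $\mathcal C_1,\dots,\mathcal C_n\subseteq\mathbb B$ with centers $z_\ell\in\mathbb B$ such that, for each $\ell\le n$,
$$\mathbb P(T_\ell\in\mathcal C_\ell\mid T_i\in\mathcal C_i\text{ for all }i<\ell)\ge e^{-\tau_\ell},\qquad\sup_{t\in\mathcal C_\ell}|\Delta_{\ell+1}(t-z_\ell)|^2\le\epsilon_{\ell+1}.$$

**Defects along a branch:** Take a branch of length $n-1$. Let $\mathcal E\subseteq\{T_n\in\mathbb B\}$ be an event with conditional probability at least $d^{-5}$ given the branch. Let $Q$ be $\mathbb P$ conditioned on the branch and on $\mathcal E$. Use the template whose $\bar b_\ell$ is the rounding of $b_\ell+\Delta_\ell z_{\ell-1}$ for $2\le\ell\le n$, and zero otherwise. We claim that the law of $(T_1,\dots,T_n)$ under $Q$ satisfies
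$$\sum_{\ell=i}^ne_\ell\le\sum_{\ell=i}^nh_\ell\qquad\text{for all }i\le n.\tag{10}$$

To see this, condition $\mathbb P$ on the first $i-1$ cells only. The transitions into layers $\ell\ge i$ are unchanged, and $Q$ has density at most $\exp(\sum_{\ell=i}^n\tau_\ell)$ with respect to the resulting law. The chain rule gives
$$\sum_{\ell=i}^nD_Q\big(T_\ell|X,T_{<\ell}\,\|\,\mathcal N_{\sigma(W_\ell T_{\ell-1}+b_\ell)}\big)\le\sum_{\ell=i}^n\tau_\ell .$$
Under $Q$, the actual and reference Gaussian centers differ by at most $\sqrt{\epsilon_\ell}+1$ for $\ell\ge2$, and by at most $2\sqrt d$ for $\ell=1$. Apply (F2) and (9), then remove $X$ by convexity. This proves (10).

Since $h_\ell\le\eta^{\ell-n}h_n$ and $\theta=\eta^2$, (10) implies $E_n\le C_3h_n$.

**Growing the branches:** Given a branch of length $n-1\le B-2$, remove cells from $\mathbb B$ as follows. Suppose $T_n$ lies in the remaining set with conditional probability at least $d^{-5}$, and take this event as $\mathcal E$. Apply Proposition 1(a) with $\Delta_{n+1}$ and $r_n$. It gives a center and a subset of the remaining set that extend the branch. Remove that subset and repeat.

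Each new cell has conditional probability at least $e^{-\tau_n}$, so the procedure stops. Starting from the empty branch, we obtain finitely many disjoint branches of length $B-1$. With probability at least $1-B(d^{-5}+e^{-d/2})$, the path follows one of them and $T_B\in\mathbb B$.

**The information density:** Let $Q$ be as above with $n=B$. By (10), both $E_j$ and $\sum_{\ell>j}e_\ell$ are at most $C\sum_{\ell\ge j}h_\ell$. Proposition 1(b) and the recursion for $h_\ell$ then show that $I_Q(T_j;T_B)$ and $\sum_\ell\tau_\ell$ are both at most
$$\mathcal I_0:=C\Big(d\eta^{B/2}+\sum_{\ell\le B}k_\ell+B^2\log d\Big).$$
Because $\mathbb P$ is Markov, $I_Q(X;T_B|T_j)\le D(Q\|\mathbb P)\le\mathcal I_0$. Thus $I_Q(X;T_B)\le2\mathcal I_0$. On the other hand,
$$I_Q(X;T_B)=\mathbb E_Q\imath+D(Q_{X,T_B}\|\mathbb P_{X,T_B})-D(Q_X\|\mathbb P_X)-D(Q_{T_B}\|\mathbb P_{T_B})\ge\mathbb E_Q\imath-2\mathcal I_0 .$$
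So $\mathbb E_Q\imath\le4\mathcal I_0$. It follows that $\mathcal E=\{\imath>4\mathcal I_0,\ T_B\in\mathbb B\}$ has conditional probability below $d^{-5}$ on every branch. Hence $\mathbb P(\imath>4\mathcal I_0)\le d^{-4}$, and (3) gives
$$\mathbb E(\imath-4\mathcal I_0)_+\le(4d/\beta^2+d)d^{-4}+e^{-d}\le1/d .$$
This proves (1), with $e^{-c}=\eta^{1/2}$.

For (2), take $B=\min\{L,\lceil c^{-1}\log d\rceil\}$. There are at least $L/(2B)$ disjoint windows of length $B$, so one of them has $\sum_{\ell\in J}k_\ell\le2Bk$. ∎

## B. Proofs of the Corollaries

**Corollary 1:** Under gradient flow, Cauchy–Schwarz bounds the squared displacement of all parameters by $t\int_0^t|\nabla\mathcal L|^2\le t\mathcal L_0$. For the iteration, let $a_t=\prod_{i<t}(1-\alpha_i\lambda)$ and $\delta_t=\|W^t-a_tW^0\|_F$. Then $\delta_{t+1}\le(1-\alpha_t\lambda)\delta_t+\alpha_th$, so $\delta_t\le h/\lambda$ by induction. ∎

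**Corollary 2:** Take a maximal $\epsilon\sqrt d$-separated set of mean representations, of size $N$. Let $X$ be uniform on corresponding inputs. Run the network $n=\lceil8(1+\beta^2)/\epsilon^2\rceil$ times on $X$ with independent noise.

The average output estimates the mean with squared error at most $(1+\beta^2)d/n$ in expectation. So nearest-neighbor decoding recovers $X$ with probability at least $1/2$. Fano's inequality gives $\frac12\log N-\log2\le n(\mathcal I+1)$. A maximal separated set is a cover. ∎

**Corollary 3:** Let $K_x$ be the law of $T_L$ given $X=x$, and let $\bar K=\frac1n\sum_iK_{X_i}$. Then
$$\hat I_n=\frac1n\sum_iD(K_{X_i}\|P_{T_L})-D(\bar K\|P_{T_L}).$$
The summands are i.i.d., lie in $[0,2d/\beta^2]$, and have mean $I(X;T_L)$. Their average therefore has expected error at most $2d/(\beta^2\sqrt n)$.

For the last term we use the standard resolvability argument (Hayashi, 2006). By symmetry, the output may be drawn from $K_{X_1}$. Jensen's inequality over $X_2,\dots,X_n$ then gives
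$$\mathbb ED(\bar K\|P_{T_L})\le\mathbb E\log(1+e^{\imath}/n)\le e^{\mathcal I}/n+\mathbb E(\imath-\mathcal I)_+ .\qquad∎$$

## C. Proof of Theorem 2

Let $\alpha\ge2$ be a constant fixed below. Form $q=\lfloor k/\alpha^2\rfloor$ disjoint groups of $N=\lfloor d/q\rfloor$ neurons. Within a group, put $\phi_j=2\pi j/N$ and
$$\Delta_{jj'}=\frac\alpha N\cos(\phi_j-\phi_{j'}),\qquad\zeta(t)=\frac1N\sum_jt_je^{\mathrm i\phi_j}.$$
All other entries of $\Delta$ vanish. Then $\|\Delta\|_F^2\le q\alpha^2\le k$ and $\operatorname{rank}\Delta\le2q\le k$.

Consider the joint law of $W^0$ and the noise, for an input independent of both. Condition on $T_{\ell-1}=t\in\mathbb B$, with $\mathbb B$ as in Appendix A.1. Suppose a group has $\zeta(t)=\varrho e^{\mathrm i\psi}$ with $\varrho\in[1/4,1]$. We have $W_\ell^0t\sim\mathcal N(0,s^2\mathrm I_d)$ with $s\le g(1+2\beta)$. So the group's next outputs are independent and uniformly subgaussian, with means
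$$f_s\big(\alpha\varrho\cos(\phi_j-\psi)\big),\qquad f_s(u)=\mathbb E\tanh(u+s\,\mathcal N(0,1)).$$
A Riemann sum estimate gives $\mathbb E\zeta(T_\ell)=Fe^{\mathrm i\psi}+O(\alpha/N)$, where
$$F=\frac1{2\pi}\int_0^{2\pi}f_s(\alpha\varrho\cos\phi)\cos\phi\,d\phi\le\frac2\pi .$$
As $\alpha\to\infty$, $F\to2/\pi$ uniformly in the allowed $s$ and $\varrho$. Fix $\alpha$ so that $F\ge1/2$.

Except with probability $d^{-4}$, we have $|\zeta(T_\ell)-Fe^{\mathrm i\psi}|\le\delta:=C\sqrt{(\log d)/N}$. For large $d$, the modulus then stays in $[1/4,1]$ and the phase moves by at most $\pi\delta$.

Let $J=\lfloor1/(2L\delta)\rfloor$. Since $N\ge L^2d^\epsilon/2$, we have $J\ge d^{\epsilon/3}$ for large $d$. In each group, independently choose one of $J$ equally spaced phases $\psi$ and set $X_j=\cos(\phi_j-\psi)$. This gives $\zeta(X)=e^{\mathrm i\psi}/2$. Set the unused input coordinates to zero.

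Rounding the phases of $T_L$ recovers $X$, except with probability $L(qd^{-4}+e^{-d/2})\le d^{-2}$. By Markov's inequality, with probability at least $1-1/d$ over $W^0$, the conditional error probability is at most $1/2$. Fano's inequality gives $I(X;T_L)\ge\frac q2\log J-\log2\ge c'k\log d$. ∎

## D. Proof of Theorem 3

We show that a few linear measurements determine a trajectory, in the spirit of the determining modes of Foias & Prodi (1967). Constants here depend only on $g$. We prove part 1 for biases of size up to $d^2$, as part 3 requires.

Let $c_1=\frac12(g^{-1}-1+\log g)>0$. Choose an integer $n$ with $g^{n/2}\le1/8$ and $c_1n\ge4\log5$, and put $\delta=1/(4n6^n)$. Constants $\delta_1\le\delta$ and $n_0\ge1$ are chosen below, and $\epsilon_0=5^{-n_0}\delta_1$.

Keep only the last $B=n_0+n\lceil6\log d\rceil$ layers, with input $t_0\in[-1,1]^d$. Divide those after the first $n_0$ into blocks of length $n$. We may assume $\|W_\ell^0\|\le5$ on these layers. Templates are as in Appendix A.1.

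**Few slope matrices:** Fix a template. For $\ell>n_0$, run the noiseless network with parameters $(a_iW_i^0,\bar b_i)$ from all points of the cube at layer $\ell-n_0$. Let $\mathcal U_\ell$ be the resulting set of preactivations at layer $\ell$.

Write $\omega(S)=\mathbb E\sup_{x\in S}\langle G,x\rangle$ for Gaussian width. The cube has width at most $d$, and by the Sudakov–Fernique inequality $\sigma$ does not increase width. For a fixed $S$ in the cube, $\mathbb E\,\omega(W^0_iS)\le g\,\omega(S)$, and $W\mapsto\omega(WS)$ is $\sqrt d$-Lipschitz in Frobenius norm. Gaussian concentration gives
$$\omega(\mathcal U_\ell)\le g^{n_0}d+n_0d^{3/4},$$
except with probability $n_0e^{-d^{3/2}/2}$. Sudakov's minoration bounds the logarithm of the covering number at radius $u$ by $C\omega^2/u^2$ (Vershynin, 2018, Chapter 7). Thus, for $n_0$ large in terms of $\delta_1$, the set $\mathcal U_\ell$ is covered by $e^{c_1d/16}$ balls of radius $\delta_1\sqrt d$.

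Define the slope matrix
$$D(u,u')=\operatorname{diag}\int_0^1\sigma'\big(\lambda u+(1-\lambda)u'\big)\,d\lambda ,$$
so that $\sigma(u)-\sigma(u')=D(u,u')(u-u')$. Suppose $u$ and $u'$ are within $\delta_1\sqrt d$ of $\mathcal U_\ell$. Then $D(u,u')$ is within $2\delta_1\sqrt d$, in Frobenius norm, of the slope matrix of two centers. At most $(2\delta_1/\delta)^2d$ entries differ by more than $\delta$. Replace those entries by points of a $\delta$-grid in $[-1,1]$. For small $\delta_1$, there are at most $e^{c_1d/8}$ ways to do this.

We obtain a list $\mathcal D_\ell$ of $\lfloor e^{c_1d/4}\rfloor$ diagonal contractions, repetitions allowed, that approximates every such $D(u,u')$ within $\delta$ in operator norm. The list depends only on $W^0_{\le\ell}$ and the template. If the width bound fails, fill it with zero matrices.

**Few expanding directions:** Fix a block and temporarily number its layers $1,\dots,n$. We seek subspaces $V_0,\dots,V_{n-1}$ of dimension at most $q=\lceil C\log d\rceil$ such that, with $\Pi_\ell$ the projection onto $V_\ell^\perp$,
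$$\big\|\hat D_nW^0_n\Pi_{n-1}\cdots\hat D_1W^0_1\Pi_0\big\|\le\tfrac14\qquad\text{for all }\hat D_\ell\in\mathcal D_\ell .\tag{11}$$
Start with zero subspaces. If (11) fails, some product maps a point $x$ of a fixed $1/2$-net of the sphere, of size at most $5^d$, to a vector longer than $1/8$. Put $y_0=\Pi_0x$ and $y_\ell=\Pi_\ell\hat D_\ell W^0_\ell y_{\ell-1}$ for $\ell<n$. Add each $y_\ell$ to $V_\ell$ and repeat. In every such round,
$$\prod_{\ell=1}^n\frac{|W_\ell^0y_{\ell-1}|}{|y_{\ell-1}|}>\frac18\ge g^{n/2}.$$

Fix in advance the net points and list indices for $q$ rounds. The $q$ vectors entering $W_\ell^0$ are then orthogonal and depend only on earlier matrices. After normalization, their images are independent $\mathcal N(0,g^2\mathrm I_d/d)$ vectors. A zero vector cannot occur in a successful round, and we replace any such vector by an orthonormal completion.

By the arithmetic–geometric mean inequality, all $q$ rounds occur with probability at most
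$$\mathbb P(\chi^2_{qnd}>qnd/g)\le e^{-c_1qnd}.$$
There are at most $(5^de^{c_1nd/4})^q\le e^{c_1qnd/2}$ choices of points and indices. A block involves only $n+n_0$ template layers, which have $e^{Cd\log d}$ values. So, for a large constant in $q$, the width bounds and (11) hold for all templates and blocks. Together with the norm bounds, this has probability at least $1-e^{-d}$.

**Clusters:** After rounding $a_\ell$, write $W_\ell=a_\ell W_\ell^0+\Delta_\ell'+\Delta_\ell''$, where
$$\|\Delta_\ell'\|\le2\epsilon_0,\qquad\operatorname{rank}\Delta_\ell''\le r,\qquad\|\Delta_\ell''\|\le2d.$$
Label a trajectory $(t_\ell)$ in two stages. First record each $\Delta''_\ell t_{\ell-1}$ to precision $d^{-4}$. Adding these records to the biases and rounding determines a template. Then record, to the same precision, the projection of each $t_\ell$ on that template's subspace $V_\ell$. The number of labels is at most $\exp(CB(r+q)\log d)\le e^{\mathcal J}$.

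At each layer, the actual preactivation differs from $a_\ell W^0_\ell t_{\ell-1}+\bar b_\ell$ by at most $3\epsilon_0\sqrt d$. For $\ell>n_0$, it is therefore within $5^{n_0}\epsilon_0\sqrt d=\delta_1\sqrt d$ of $\mathcal U_\ell$. So the difference $x_\ell$ of two trajectories with the same label satisfies
$$x_\ell=D_\ell(a_\ell W^0_\ell+\Delta'_\ell)\Pi_{\ell-1}x_{\ell-1}+O(d^{-4}),$$
with $D_\ell$ within $\delta$ of some $\hat D_\ell\in\mathcal D_\ell$.

Each factor has norm at most 6 and differs from $a_\ell\hat D_\ell W_\ell^0\Pi_{\ell-1}$ by at most $6\delta$. By (11), the product over a block has norm at most $1/4+n6^n\delta=1/2$. Since $|x_{n_0}|\le2\sqrt d$,
$$|x_B|\le2\sqrt d\,2^{-6\log d}+Cd^{-4}\le d^{-3}.$$
This proves part 1.

**Binning:** A randomly offset grid cuts a set of diameter $d^{-3}$ with probability at most $1/d$. Such a set meets at most $2^d$ bins. Conditioning on the cluster therefore bounds the average entropy by $\mathcal J+\log2$, proving part 2.

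**Noise:** Since the noise is independent of $X$, we have $I(X;T_L)\le I(X;T_L|Z_{<L})$. Given $Z_{<L}$, the vectors $T_\ell-Z_\ell$ follow a deterministic network with biases $b_\ell+W_\ell Z_{\ell-1}$. On the last $B$ layers these have entries at most $d^2$, except with probability $Be^{-d/2}$.

Off this exceptional event, part 1 bounds the conditional information by $\mathcal J+d^{-6}/(2\beta^2)\le\mathcal J+1/2$. The exceptional event contributes at most $Be^{-d/2}\cdot\frac d2\log(1+d^6)\le1/2$. This proves part 3. ∎

## References

Achille, A. and Soatto, S. Emergence of invariance and disentanglement in deep representations. *JMLR*, 19, 2018.

Adilova, L., Petzka, H., Fischer, A., and Geiger, B. C. Geometric and information compression of representations in deep learning. arXiv:2606.21593, 2026.

Ben-Yishai, R., Bar-Or, R. L., and Sompolinsky, H. Theory of orientation tuning in visual cortex. *PNAS*, 92, 1995.

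Carlen, E. A. and Cordero-Erausquin, D. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 19, 2009.

El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 68, 2022.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.

Foias, C. and Prodi, G. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 39, 1967.

Gabrié, M., Manoel, A., Luneau, C., Barbier, J., Macris, N., Krzakala, F., and Zdeborová, L. Entropy and mutual information in models of deep neural networks. *NeurIPS*, 2018.

Goldfeld, Z., van den Berg, E., Greenewald, K., Melnyk, I., Nguyen, N., Kingsbury, B., and Polyanskiy, Y. Estimating information flow in deep neural networks. *ICML*, 2019.

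Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 66, 2020.

Greenewald, K., Kingsbury, B., and Yu, Y. High-dimensional smoothed entropy estimation via dimensionality reduction. arXiv:2305.04712, 2023.

Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

Hayashi, M. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 52, 2006.

He, H. and Goldfeld, Z. Information-theoretic generalization bounds for deep neural networks. arXiv:2404.03176, 2024.

Matzberger, S. and Prochno, J. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

Patel, N. and Shwartz-Ziv, R. Learning to compress: Local rank and information compression in deep neural networks. arXiv:2410.07687, 2024.

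Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

Saxe, A. M., Bansal, Y., Dapello, J., Advani, M., Kolchinsky, A., Tracey, B. D., and Cox, D. D. On the information bottleneck theory of deep learning. *ICLR*, 2018.

Schoenholz, S. S., Gilmer, J., Ganguli, S., and Sohl-Dickstein, J. Deep information propagation. *ICLR*, 2017.

Shwartz-Ziv, R. and Tishby, N. Opening the black box of deep neural networks via information. arXiv:1703.00810, 2017.

Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 6, 1996.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
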